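# Optimal Estimation of the Sliced-Wasserstein Distance from Cumulative Distribution Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sliced Wasserstein (SW) distance between distributed datasets can be estimated from values of projected cumulative distribution functions (CDFs), which are sums over the data. Vauthier, Mérigot and Korba gave unbiased estimators of this kind for the orders $p=1,2$, with error of order $L^{-1/2}$ for $L$ samples. We show that the same number of CDF values, requested in one round, gives an unbiased estimator with error of order $L^{-1}$ in any fixed dimension, for every $p\ge1$. For measures on the unit ball of $\mathbb R^d$ at $\mathrm W_\infty$ distance at most $\delta\in[1/L,2]$, the minimax error on $\mathrm{SW}_p^p$ is $d^{-p/2}\delta^{p-1}\sqrt{\min(d,\delta L)}/L$. This holds up to constants in fixed dimension, and up to a power of $\log L$ uniformly in $d$. A second round lowers the error to $L^{-1-1/(2d)}\sqrt{\log L}$. For $p=1$, further rounds gain at most a logarithmic factor.

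## 1 Introduction

The Sliced Wasserstein distance (Rabin et al., 2012; Bonneel et al., 2015) compares two probability measures through the transport costs between their one-dimensional projections. These costs are usually computed by sorting, which is inconvenient when the data are spread over many devices.

Vauthier et al. (2026) removed the sorting step. They write $\mathrm{SW}_1$ and $\mathrm{SW}_2^2$ as integrals of expressions in the projected CDFs, and average $L$ independent samples of the integrand. A CDF value is the mass of a halfspace, so each device can count its own share. Their estimators are unbiased and have error proportional to $L^{-1/2}$. They also prove that, for measures close in $\mathrm W_\infty$, a certain amount of importance sampling does not increase the variance. The gain is not quantified, and they identify accuracy as a limitation of the method.

Several other approaches reduce the error or the cost of SW estimation. Control variates (Leluc et al., 2023, 2024) and repulsive directions (Petrovic et al., 2025) improve the integration over the sphere. They need an exact transport cost in each direction, and their gain in the exponent for general measures is $O(1/d)$. Quantile sketches (Nguyen, 2025) and quantization (Akbari et al., 2026) compress each projection, but keep the error of sampling directions. Driemel et al. (2025) study range-counting queries for the unsliced distance.

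In this work, we determine the best accuracy that one round of CDF values allows, as a function of their number, the dimension and the closeness of the measures. The construction uses the fact that all the answers concern the same two measures. The server predicts each answer from the maximum-entropy measures that fit the previous ones, and uses the prediction as a control variate. A wrong prediction lowers the entropy, so the squared errors of all $L$ predictions add up to only $O(d\log L)$. This improves the rate from $L^{-1/2}$ to $L^{-1}$, up to logarithms, with no extra work on the data. The price is a computation on the server that is independent of the size of the datasets but exponential in $d$. We prove a matching lower bound, remove the logarithms in fixed dimension, and quantify the benefit of interaction.

Our proofs draw on several known ideas. Integrating the residual of an approximation, and proving lower bounds through a prior, go back to Bakhvalov (1959). Sequentially learned control variates appear in Kim and Henderson (2007). The entropy argument comes from online regression (Kivinen and Warmuth, 1997) and private query release (Hardt and Rothblum, 2010). Counting the cells of an arrangement is a standard lower-bound method in one-bit sensing (Jacques et al., 2013). The one-dimensional precedent for our rates is Novak (1992), who showed that randomized integration of monotone functions has error $L^{-1}$ without adaptivity and $L^{-3/2}$ with it.

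Section 2 recalls the CDF representation and defines the query model. Section 3 introduces the estimator and states the main theorem. Section 4 treats parallel and federated computation, including protocols with several rounds. Proofs are in the appendices.

## 2 Background

**Notations.** Let $B$ be the closed unit ball of $\mathbb R^d$ and $\mathcal P(B)$ the set of probability measures on it. Other radii follow by scaling. We write $\mathrm d\theta$ for the uniform probability on $\mathbb S^{d-1}$, $x_\theta=\langle x,\theta\rangle$, and $\mu_\theta$ for the law of $X_\theta$ when $X\sim\mu$. We set
$$H(\theta,t)=\{x:x_\theta\le t\},\qquad F_\mu(\theta,t)=\mu(H(\theta,t)).$$
Positive constants $c,C$ may change from line to line, and depend only on their subscripts unless stated otherwise. We will use that $n$ halfspaces of $\mathbb R^d$ have at most $\sum_{i\le d}\binom ni$ membership patterns. This number is at most $(n+1)^d$, and at most $(en/d)^d$ if $n\ge d$.

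**Sliced Wasserstein distance.** For $p\ge1$, $\mathrm W_p^p(\mu,\nu)$ is the minimum of $\mathbb E|X-Y|^p$ over couplings $(X,Y)$ of $\mu$ and $\nu$. Likewise, $\mathrm W_\infty(\mu,\nu)$ is the minimum of $\operatorname{ess\,sup}|X-Y|$. The quantity to estimate is
$$\mathrm{SW}_p^p(\mu,\nu)=\int \mathrm W_p^p(\mu_\theta,\nu_\theta)\,\mathrm d\theta .$$

**CDF representation.** Let $\kappa_1$ be the unit mass at $0$, and for $p>1$ let $\kappa_p(\mathrm ds)=p(p-1)s^{p-2}\mathrm ds$ on $(0,\infty)$. Put $\lambda=\mathrm d\theta\otimes\mathrm du\otimes\kappa_p$. A triple $z=(\theta,u,s)$ has two halfspaces, $H(\theta,u)$ and $H(\theta,u+s)$, whose masses determine
$$\Delta_{\mu,\nu}(z)=\big(F_\mu(\theta,u)-F_\nu(\theta,u+s)\big)^++\big(F_\nu(\theta,u)-F_\mu(\theta,u+s)\big)^+ .$$
We abbreviate $\Delta=\Delta_{\mu,\nu}$. For every coupling,
$$\Delta(z)\le\mathbb P\big(\min(X_\theta,Y_\theta)\le u,\ \ u+s<\max(X_\theta,Y_\theta)\big),\tag{1}$$
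with equality when the two projections are coupled monotonically. For fixed $X_\theta,Y_\theta$, the pairs $(u,s)$ satisfying the conditions in (1) have $\mathrm du\otimes\kappa_p$-measure $|X_\theta-Y_\theta|^p$. This gives the known formula (see Bobkov and Ledoux, 2019, Section 2)
$$\mathrm{SW}_p^p(\mu,\nu)=\int\Delta\,\mathrm d\lambda.\tag{2}$$
By (1), $0\le\Delta\le1$ and $\Delta$ vanishes when $s>\mathrm W_\infty(\mu,\nu)$. For $\mu,\nu\in\mathcal P(B)$, it also vanishes outside $\mathcal Z_0=\{-1\le u\le u+s\le1\}$.

**CDF estimators.** A *proposal* is a probability measure $\mathrm d\eta=w^{-1}\mathrm d\lambda$ on a set containing $\mathcal Z_0$, with $0<w<\infty$ almost everywhere. When the radius of the data is known, the estimators of Vauthier et al. (2026) are averages $\frac1L\sum_l(w\Delta)(Z_l)$ over independent $Z_l\sim\eta$. They use at most $2L$ halfspaces.

More generally, a *query* is a halfspace $H$, and its answer is $(\mu(H),\nu(H))$. Consider all randomized estimators $\widehat S$ that make at most $2L$ queries in $R$ rounds, where each round may depend on the answers of earlier rounds. Their minimax error is
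$$e_R(L,\delta)=\inf_{\widehat S}\ \sup_{\substack{\mu,\nu\in\mathcal P(B)\\ \mathrm W_\infty(\mu,\nu)\le\delta}}\Big(\mathbb E\big|\widehat S-\mathrm{SW}_p^p(\mu,\nu)\big|^2\Big)^{1/2}.$$
Taking $\delta=2$ includes all pairs, and $R=\infty$ allows full adaptivity. Throughout, $L\ge2$.

## 3 The maximum-entropy CDF estimators

**The estimator.** We draw $L^2$ triples, query only $L$ of them, and predict the answers for the others.

**Definition 3.1.** Let $\eta$ be a proposal with weight $w$. Set $K=L^2$ and $D=d\log(2K+1)$.

1. Draw a *pool* $z_1,\dots,z_K$ independently from $\eta$. Draw $Z_1,\dots,Z_L$ uniformly from the pool, with replacement, and query their $2L$ halfspaces.
2. Partition $B$ into nonempty *cells* according to membership in the $2K$ halfspaces of the pool. Let $\mu_l$ be the distribution on cells that has maximal entropy among those giving the halfspaces of $Z_1,\dots,Z_{l-1}$ the same masses as $\mu$. Define $\nu_l$ likewise, and let $\Delta_l=\Delta_{\mu_l,\nu_l}$ on the pool.
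3. For $j\in\mathbb Z$, call the level $A_j=\{2^{j-1}<w\le2^j\}$ *active* at time $l$ if $\sum_{i<l}(\Delta^2\mathbf 1_{A_j})(Z_i)\ge D$. Let $\Gamma_l$ equal $\Delta_l$ on the active levels and $0$ elsewhere.

The estimator is
$$\widehat S_\eta=\frac1L\sum_{l=1}^L\Big[w(Z_l)\big(\Delta-\Gamma_l\big)(Z_l)+\frac1K\sum_{k=1}^K w(z_k)\Gamma_l(z_k)\Big].\tag{3}$$

All queries are made in step 1, so this is a one-round estimator. Step 3 prevents the predictions from adding noise on levels where the integrand is already small.

**Proposition 3.2.** *Let $\mu,\nu\in\mathcal P(B)$ and suppose that $\int w\Delta^2\mathrm d\lambda<\infty$. Then $\mathbb E\widehat S_\eta=\mathrm{SW}_p^p(\mu,\nu)$, and for every $b\ge0$,*
$$\operatorname{Var}(\widehat S_\eta)\le C\Big(\frac{b^2d\log L}{L^2}+\frac1L\int_{\{w>b\}}w\Delta^2\,\mathrm d\lambda\Big).$$

At $b=0$ this is, up to a constant, the second-moment bound for the plain average. The estimator does not need to know $b$.

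**Importance sampling.** For $p=2$, the proposal $\eta_k$ of Vauthier et al. (2026) has weight $w=8(s/2)^{1-k}/(k(k+1))$ on $\mathcal Z_0$. Take $k=1/\log(2L)$. If $\mathrm W_\infty(\mu,\nu)\le\delta$ with $\delta\ge1/L$, then $w\le C\delta\log L$ wherever $\Delta\ne0$. Proposition 3.2 therefore gives the error
$$C\delta\sqrt d\,(\log L)^{3/2}/L .$$
The optimal dependence on $d$ requires a proposal that concentrates at the typical scale of a projection.

**Definition 3.3.** Let $a=\sqrt{2\log(L)/d}$ and $\zeta=p+p(p-1)(1+\log L)$. The proposal $\eta_*$ has weight
$$w(\theta,u,s)=4a\zeta\,\max(1,|u|/a)^2\,\max(s,a/L)^{p-1}\max(1,s/a),\qquad u\in\mathbb R,\ s\ge0 .$$

Integrating separately in $u$ and $s$ shows that $\eta_*$ has mass one.

**The minimax error.** Our main result is the following.

**Theorem 3.4.** *Let $p\ge1$, $d\ge1$, $L\ge2$ and $1/L\le\delta\le2$, and put*
$$\rho=d^{-p/2}\,\delta^{p-1}\,\frac{\sqrt{\min(d,\delta L)}}{L}.$$

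1. *The estimator $\widehat S_{\eta_*}$ does not depend on $\delta$ and is unbiased for all $\mu,\nu\in\mathcal P(B)$. If $\mathrm W_\infty(\mu,\nu)\le\delta$, its standard deviation is at most $C_p\,\rho\,(\log L)^{(p+3)/2}$.*
2. *Conversely, $e_1(L,\delta)\ge c_p\,\rho$. This bound already holds for pairs of Dirac masses.*
3. *In fixed dimension no logarithm is needed:*
$$c_{p,d}\,\frac{\delta^{p-1}}L\le e_1(L,\delta)\le C_{p,d}\,\frac{\delta^{p-1}}L .$$
*The upper bound is attained by an estimator that is unbiased whenever $\mathrm W_\infty(\mu,\nu)\le\delta$.*

Thus the Monte Carlo rate $L^{-1/2}$ is the right one only up to $L\approx d/\delta$. Beyond this point the optimal rate is $L^{-1}$.

## 4 Practical applications

**Dataset parallelization.** For datasets of $N$ points, Definition 3.1 accesses the data only through $2L$ halfspace counts per dataset. They take time $O(LNd)$ and can be summed across devices, as in Vauthier et al. (2026). The server then solves $2L$ convex programs with at most $(2L^2+1)^d$ variables each, whatever the value of $N$. In fixed dimension, Theorem 3.4 lowers the number of sums needed for error $\varepsilon$ from order $\varepsilon^{-2}$ to order $\varepsilon^{-1}$.

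**Federated learning.** A federated server can contact its clients more than once. A second round improves the exponent for every order. For $p=1$ it achieves, up to a logarithm, everything that interaction allows.

**Theorem 4.1.** *Let $p\ge1$, $d\ge1$ and $L\ge2$.*

1. *An unbiased two-round estimator achieves*
$$e_2(L,2)\le C_{p,d}\,L^{-1-1/(2d)}\sqrt{\log L}.$$
2. *If $p=1$, then*
$$e_\infty(L,2)\ge c_d\,L^{-1-1/(2d)}/\sqrt{\log L}.$$
*This remains true if a query may ask for the integrals of an arbitrary bounded measurable function.*
3. *For every $p\ge1$ and $d\ge2$,*
$$e_\infty(L,2)\ge c_{p,d}\,L^{-1-(p+3)/(d-1)}.$$

By the last part, for every order $p$ and any number of rounds, no exponent larger than $1$ holds in all dimensions.

## 5 Conclusion

We determined the minimax error of one-round CDF estimation of $\mathrm{SW}_p^p$ for every $p\ge1$. Once $L$ exceeds $d/\delta$, the optimal rate is quadratically faster than independent averaging, and it is attained without bias.

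**Limitations.** The results concern the number of CDF values and the work done on the data. The server computation is exponential in $d$, so we claim no gain in total running time in high dimension. The bounds that are uniform in $d$, and the interactive bounds for $p=1$, match only up to logarithms. We report no experiments.

**Future work.** The exact interactive exponent for $p>1$ is not determined here. It would also be useful to know whether a server running in time polynomial in $d$ and $L$ can achieve Theorem 3.4, and whether similar rates hold for gradients.

## A Proofs for the one-round estimators

### A.1 The variance bound

**Lemma A.1.** *Let $\mathcal K_1\supseteq\mathcal K_2\supseteq\cdots$ be nonempty closed convex sets of distributions on $M$ points, and let $\pi_l$ maximize the entropy on $\mathcal K_l$. Then $\sum_l\mathrm{KL}(\pi_{l+1}\|\pi_l)\le\log M$. Moreover, for every set $A$,*
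$$\big(\pi_{l+1}(A)-\pi_l(A)\big)^2\le4\max\big(\pi_l(A),\pi_{l+1}(A)\big)\,\mathrm{KL}(\pi_{l+1}\|\pi_l).\tag{4}$$

*Proof.* Let $\pi_0$ be the uniform distribution, so that $\pi_l$ minimizes $\mathrm{KL}(\cdot\|\pi_0)$ on $\mathcal K_l$. Since $\pi_{l+1}\in\mathcal K_l$, the Pythagorean inequality of Csiszár (1975) gives
$$\mathrm{KL}(\pi_{l+1}\|\pi_l)\le\mathrm{KL}(\pi_{l+1}\|\pi_0)-\mathrm{KL}(\pi_l\|\pi_0).$$
The right side telescopes, and $0\le\mathrm{KL}(\cdot\|\pi_0)\le\log M$. For (4), combine $(x-y)^2\le4\max(x,y)(\sqrt x-\sqrt y)^2$ with
$$\big(\sqrt{\pi(A)}-\sqrt{\pi'(A)}\big)^2\le\sum_i\big(\sqrt{\pi(i)}-\sqrt{\pi'(i)}\big)^2\le\mathrm{KL}(\pi\|\pi').\qquad\square$$

*Proof of Proposition 3.2.* There are at most $e^D$ cells. The constraint sets in Definition 3.1 are nested, and they contain the true vectors of cell masses. Define $\mu_{L+1},\nu_{L+1}$ in the same way, and set
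$$k_l=\mathrm{KL}(\mu_{l+1}\|\mu_l)+\mathrm{KL}(\nu_{l+1}\|\nu_l).$$
The measures $\mu_{l+1},\nu_{l+1}$ give the true masses to the halfspaces of $Z_l$. Also, $|\Delta-\Delta_l|(Z_l)$ is at most the sum of the four CDF errors. Lemma A.1 and Cauchy–Schwarz therefore give
$$\sum_{l=1}^L(\Delta-\Delta_l)^2(Z_l)\le32\sum_{l=1}^Lk_l\le64D.\tag{5}$$

Let $T_j=\sum_{l\le L}(\Delta^2\mathbf 1_{A_j})(Z_l)$. We claim that
$$\sum_{l:Z_l\in A_j}(\Delta-\Gamma_l)^2(Z_l)\le66\min(T_j,D).\tag{6}$$
If $T_j<D$, the level is never active and the left side equals $T_j$. Otherwise, the times at which it is inactive contribute at most $D+1\le2D$, and the other times contribute at most $64D$ by (5).

Let $S_K=\frac1K\sum_k(w\Delta)(z_k)$. The function $\Gamma_l$ is determined by the pool and $Z_1,\dots,Z_{l-1}$. Given these, the $l$-th bracket in (3) has mean $S_K$. Hence $\mathbb E[\widehat S_\eta\mid\text{pool}]=S_K$, and orthogonality of martingale differences gives
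$$\mathbb E(\widehat S_\eta-S_K)^2\le\frac1{L^2}\,\mathbb E\sum_l\big(w^2(\Delta-\Gamma_l)^2\big)(Z_l)\le\frac{66}{L^2}\sum_j4^j\min(\mathbb ET_j,D).$$

The levels with $2^{j-1}<b$ satisfy $\sum4^j\le6b^2$. On each of the other levels we have $w>b$ and $4^j\le4w^2$, so
$$4^j\,\mathbb ET_j\le4L\int_{A_j}w\Delta^2\mathrm d\lambda.$$
Finally, $\mathbb ES_K=\mathrm{SW}_p^p(\mu,\nu)$ by (2), and
$$\operatorname{Var}S_K\le\frac1K\Big(b^2+\int_{\{w>b\}}w\Delta^2\mathrm d\lambda\Big).$$
Since $D\le Cd\log L$, the law of total variance completes the proof. $\square$

### A.2 Importance sampling

*Proof of Theorem 3.4(1).* Choose a coupling with $|X-Y|\le\delta$ and an independent uniform direction $\theta$. Set
$$\xi=\max\Big(\frac{|X_\theta|}a,\frac{|Y_\theta|}a,\frac{|X_\theta-Y_\theta|}{\delta a}\Big),\qquad b=8\zeta a^p\delta^{p-1}.$$
The spherical cap bound $\mathbb P(|\theta_1|>t)\le2e^{-dt^2/2}$ (Ball, 1997) gives $\mathbb P(\xi>t)\le6L^{-t^2}$. Since $L^{-t^2}\le2^{1-t^2}/L$ for $t\ge1$,
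$$\mathbb E\big[\xi^{2p+2}\mathbf 1_{\xi>1}\big]\le C_p/L .$$

Fix $(X,Y,\theta)$. The pairs $(u,s)$ satisfying the conditions in (1) have measure at most $(\delta a\xi)^p\le\delta b\,\xi^p$. They also satisfy $|u|\le a\xi$ and $s\le\delta a\xi$. As $1/L\le\delta\le2$, this implies
$$w\le b\max(1,\xi)^{p+2}.$$
In particular, $w>b$ forces $\xi>1$. By (1), Fubini's theorem and $\Delta^2\le\Delta$,
$$\int w\Delta^2\mathrm d\lambda\le C_pb^2\delta,\qquad\int_{\{w>b\}}w\Delta^2\mathrm d\lambda\le\frac{C_pb^2\delta}L .$$

The first bound, with $\delta=2$, shows that Proposition 3.2 applies to every pair in $\mathcal P(B)$. Applying it with the thresholds $0$ and $b$ gives
$$\operatorname{Var}(\widehat S_{\eta_*})\le C_p\,b^2\,\frac{\min(\delta L,\ d\log L)}{L^2}.$$
It remains to note that $b^2\le C_p\,d^{-p}\delta^{2p-2}(\log L)^{p+2}$. $\square$

### A.3 The lower bound

*Proof of Theorem 3.4(2).* We have $\mathrm{SW}_p^p(\delta_x,\delta_y)=m_{p,d}|x-y|^p$, where
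$$m_{p,d}=\int|\theta_1|^p\mathrm d\theta\ge(3d)^{-p/2}.$$
The inequality follows from Hölder's inequality, $\int\theta_1^2=1/d$ and $\int\theta_1^4\le3/d^2$. We construct a prior on $(x,y)$ that does not depend on the estimator. After conditioning on the estimator's randomness, we may assume that its $2L$ halfspaces are fixed.

Let $k=\min(d,\lfloor\delta L\rfloor)\ge1$, and work in $\mathbb R^k\subseteq\mathbb R^d$. Let $Q$ be the centered cube of side $1/(2\sqrt k)$. Divide it into $\lceil2/\delta\rceil^k$ equal cubes, each of circumradius at most $\delta/8$. Draw $X$ uniformly in $Q$, and let $o$ be the center of its small cube. Set
$$Y=o+\tfrac\delta4\,\xi,$$
where $\xi$ is independent and uniform on $\mathbb S^{k-1}$. Then $X,Y\in B$ and $\delta/8\le|X-Y|\le3\delta/8$.

The subdivision uses at most $2k/\delta\le2L$ hyperplanes. Together with the queries, it cuts $Q$ into $M\le(4eL/k)^k$ cells. All answers are determined by $Y$ and the cell of $X$. Given these, $X$ is uniform on its cell, because the cell determines $o$.

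Let $X'$ be a conditionally independent uniform point of the same cell. The mean squared error of any estimator is at least the mean conditional variance, which is
$$\tfrac12m_{p,d}^2\,\mathbb E\big(|X-Y|^p-|X'-Y|^p\big)^2\ge c_pd^{-p}\delta^{2p-4}\,\mathbb E\big(|X-Y|^2-|X'-Y|^2\big)^2 .$$
Here we used that both distances lie in $[\delta/8,3\delta/8]$. Now
$$|X-Y|^2-|X'-Y|^2=|X-o|^2-|X'-o|^2-\tfrac\delta2\langle\xi,X-X'\rangle,$$
and $\xi$ is independent of $(X,X')$, centered, with covariance $I_k/k$. The mean squared error is therefore at least
$$c_p\,d^{-p}\delta^{2p-2}\,\mathbb E|X-X'|^2/k.\tag{7}$$

The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. Summing over the cells of positive volume,
$$\mathbb P(|X-X'|\le r)\le\frac{Mr^k(2\pi e/k)^{k/2}}{\operatorname{vol}Q}\le\Big(\frac{C_0Lr}k\Big)^k,\qquad C_0=8e\sqrt{2\pi e}.$$
Taking $r=k/(2C_0L)$ gives $\mathbb E|X-X'|^2\ge ck^2/L^2$. Since $k\ge\min(d,\delta L)/2$, the quantity (7) is at least $c_p\rho^2$. $\square$

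**Remark A.2.** Vauthier et al. (2026) also use the endpoints of the projected supports. Revealing these does not affect the lower bound. Indeed, mix both Dirac masses with the same arbitrarily small proportion of the uniform measure on $B$. All endpoints become $\pm1$, the bound on $\mathrm W_\infty$ is preserved, and $\mathrm{SW}_p^p$ changes by an arbitrarily small amount.

### A.4 Removing the logarithms in fixed dimension

We use two published results.

- **Halfspace approximations** (Matoušek, 1995). For every $\pi\in\mathcal P(B)$ and $\tau\in(0,1)$, some uniform measure on a multiset of at most $C_d\tau^{-2d/(d+1)}$ points is within $\tau$ of $\pi$ on every halfspace. (The result for finite point sets extends to $\pi$ by first drawing a large sample. For $d=1$, use quantiles.)
- **One-inclusion graphs** (Haussler et al., 1994). Let $V\subseteq\{-1,1\}^n$ have VC dimension at most $k$, and join two elements of $V$ when they differ in one coordinate. This graph has an orientation in which all out-degrees are at most $k$.

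We apply the second result with a margin, as in Bartlett and Long (1998) and Alon et al. (2021). Let $\sigma$ be the uniform probability on $\mathbb S^{d-1}\times[-1,1]$.

**Lemma A.3.** *From the values of $F=F_\mu$, $\mu\in\mathcal P(B)$, at $L$ independent points of law $\sigma$, one can construct a bounded function $\widehat F$ with $\mathbb E\int(F-\widehat F)^2\mathrm d\sigma\le C_d/L$.*

*Proof.* Let $\mathrm{fat}(\tau)$ be the largest $k$ for which there are points $y_1,\dots,y_k$ and reals $r_1,\dots,r_k$ with the following property: for each $\epsilon\in\{-1,1\}^k$, some $\pi\in\mathcal P(B)$ satisfies $\epsilon_i(F_\pi(y_i)-r_i)\ge\tau$ for all $i$.

Approximate each of these $2^k$ measures within $\tau/2$, using at most $n=\lceil C_d\tau^{-2d/(d+1)}\rceil$ points. The approximations have distinct vectors of values at the $y_i$, so $2^k\le n(k+1)^{dn}$. Thus $k\le C_dn\log(2n)$. With $\beta=1/(d+1)$, we obtain
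$$\mathrm{fat}(\tau)\le C_d\,\tau^{-2+\beta}\qquad(0<\tau<1).\tag{8}$$

For $j\ge0$, let $\tau_j=(3/4)^j$ and reserve a separate block of $n_j=\lfloor c_dL\tau_j^{\beta/2}\rfloor$ sample points, with $c_d$ small enough that $\sum_jn_j\le L$. Start from $g_0=0$. Given $g_j$, call a point $y$ *clear* if $|F(y)-g_j(y)|\ge\tau_j/4$.

We predict the sign of $F-g_j$ at a new point $y$ as follows. Consider $y$ together with the clear points of block $j$. On these points, let $V$ be the set of sign vectors of $F_\pi-g_j$, over all $\pi\in\mathcal P(B)$ such that $|F_\pi-g_j|\ge\tau_j/4$ at each of them. The VC dimension of $V$ is at most $\mathrm{fat}(\tau_j/4)$. Orient its graph as above, by a rule that depends only on $V$ and the unordered set of points.

If two vectors of $V$ agree with the observed signs, let $\epsilon_j(y)$ be the sign at $y$ of the head of the edge between them. If only one agrees, use its sign. If none agrees, use $+1$. This rule is measurable, since $V$ depends semialgebraically on the points and the values of $g_j$.

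Say that stage $j$ *errs* at $y$ if $y$ is clear and $\epsilon_j(y)$ is the wrong sign. Take $y\sim\sigma$ independently. Given the earlier blocks, $y$ and the points of block $j$ are exchangeable. Whichever clear point is left out, the oriented graph is the same, and an error corresponds to an edge leaving the true sign vector. Hence
$$\mathbb P(\text{stage $j$ errs at }y)\le\frac{\mathrm{fat}(\tau_j/4)}{n_j+1}.$$

Set $g_{j+1}=g_j+\epsilon_j\tau_j/2$ and $\widehat F=\lim_jg_j$. If $|F-g_j|(y)\le\tau_j$ and stage $j$ does not err at $y$, then $|F-g_{j+1}|(y)\le\tau_{j+1}$, whether or not $y$ is clear. So $\widehat F(y)=F(y)$ if no stage errs. If the first error is at stage $j$, then
$$|F-\widehat F|(y)\le\tau_j+\sum_{i\ge j}\tau_i/2=3\tau_j.$$
Using (8), we conclude that
$$\mathbb E\int(F-\widehat F)^2\mathrm d\sigma\le\sum_j9\tau_j^2\,\frac{\mathrm{fat}(\tau_j/4)}{n_j+1}\le\frac{C_d}L\sum_j\tau_j^{\beta/2}\le\frac{C_d}L.\qquad\square$$

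*Proof of Theorem 3.4(3).* The lower bound follows from part 2. For the upper bound, use $L$ queries and Lemma A.3 to construct $\widehat F_\mu$ and $\widehat F_\nu$, extended by $1$ for $t>1$. Define $\widehat\Delta$ from them by the formula for $\Delta$.

The function $\Delta$ vanishes outside $G=\{|u|\le1,\ s\le\delta\}$, and $\lambda(G)=2p\delta^{p-1}$. In the same round, query $n=\lfloor L/2\rfloor$ further independent triples $Z_l$ drawn from the normalized restriction of $\lambda$ to $G$. Return
$$\int_G\widehat\Delta\,\mathrm d\lambda+\frac{\lambda(G)}n\sum_{l=1}^n(\Delta-\widehat\Delta)(Z_l).$$
This is unbiased conditionally on $\widehat\Delta$. On $\mathbb S^{d-1}\times[-1,1]$, the laws of $(\theta,u)$ and $(\theta,u+s)$ are both bounded by $\sigma$. Therefore $\mathbb E(\Delta-\widehat\Delta)^2(Z_1)\le C_d/L$, and the variance is at most $C_{p,d}\,\delta^{2p-2}/L^2$. $\square$

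## B Proofs for estimators with several rounds

In this appendix all constants may depend on $p$ and $d$.

### B.1 The two-round estimator

*Proof of Theorem 4.1(1).* By Theorem 3.4(1), we may assume that $L$ is large. Take $h=C_1L^{-1/d}\le1$ and an $h$-net $\Theta$ of the sphere with at most $Ch^{1-d}$ points. In the first round, query $H(\theta^\circ,t^\circ)$ for all $\theta^\circ\in\Theta$ and $t^\circ\in h\mathbb Z\cap[-4,4]$. For $C_1$ large enough, this takes at most $L$ queries.

Given $(\theta,t)$ with $|t|\le1$, let $\theta^\circ$ and $t^\circ$ be nearest grid values, and set $H^\pm=H(\theta^\circ,t^\circ\pm2h)$. Inside $B$,
$$H^-\subseteq H(\theta,t)\subseteq H^+.\tag{9}$$
The first round reveals $U(\theta,t)=(\mu+\nu)(H^+\setminus H^-)$. A point $x$ of this slab satisfies $|x_{\theta^\circ}-t|\le5h/2$, so $\int_{-1}^1U(\theta,t)\,\mathrm dt\le10h$.

On $\mathcal Z_0$, define a proposal by
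$$V(z)=h+U(\theta,u)+U(\theta,u+s),\qquad I=\int_{\mathcal Z_0}\sqrt V\,\mathrm d\lambda,\qquad w=I/\sqrt V .$$
Since $\lambda(\mathcal Z_0)=2^p$ and $\kappa_p([0,2])=p2^{p-1}$, Cauchy–Schwarz gives $I^2\le Ch$. In particular $w\le C$.

In the second round, run Definition 3.1 with this proposal, $\lfloor L/2\rfloor$ queried triples, and a pool of size $K=L^3$. Make two changes: include the first-round halfspaces both in the definition of the cells and in all the constraints, and take $\Gamma_l=\Delta_l$ everywhere. The estimator is unbiased, as in Appendix A.1. The number $M$ of cells satisfies $\log M\le C\log L$.

Both $\mu_l$ and $\mu_{l+1}$ agree with $\mu$ on $H^\pm$. By (9), their difference on $H(\theta,t)$ equals their difference on $H(\theta,t)\setminus H^-$. Both give this last set mass at most $U(\theta,t)$. The same holds for $\nu$. Hence (4) gives
$$(\Delta-\Delta_l)^2(Z_l)\le16V(Z_l)\,k_l,$$
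with $k_l$ as in Appendix A.1. Lemma A.1 then yields
$$\sum_l\big(w^2(\Delta-\Delta_l)^2\big)(Z_l)\le32I^2\log M\le Ch\log L .$$
By the variance decomposition of Appendix A.1, the variance is at most
$$\frac{Ch\log L}{L^2}+\frac C{L^3}\le CL^{-2-1/d}\log L.\qquad\square$$

### B.2 The lower bound for $p=1$

Both remaining proofs use the following standard fact.

**Lemma B.1.** *Let $g\sim\mathcal N(0,v^2I)$. Suppose that a deterministic procedure observes $n$ linear forms of $g$, each chosen from the previous observations. The observations can be simulated from $n$ independent $\mathcal N(0,v^2)$ variables without knowing $v$. Conditionally on them, $g$ is Gaussian with covariance $v^2\Pi$, where $\Pi$ is the orthogonal projection onto the common kernel of the observed forms.*

*Proof.* Argue by induction. Skip a new form if it lies in the span of the previous ones, and otherwise replace it by its normalized component orthogonal to them. Given the past, its value is $\mathcal N(0,v^2)$ and is independent of the remaining orthogonal components of $g$. $\square$

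Our priors will produce a signed measure with small probability. On such inputs we extend the estimator arbitrarily, within the same query budget.

*Proof of Theorem 4.1(2).* Let $h\le1/2$, and let $x_1,\dots,x_m$ be the points of $h\mathbb Z^d\cap\frac12B$, so that $m\asymp h^{-d}$. With $r=d+1$, define
$$\sigma_j=\sum_{i=0}^r(-1)^i\binom ri\,\delta_{x_j+ihe_1/(2r)},\qquad f_j(\theta,t)=\sigma_j(H(\theta,t)),\qquad \mathsf N(g)=\Big\|\sum_jg_jf_j\Big\|_{L^1(\mathrm d\theta\,\mathrm dt)} .$$
We first show that $\mathsf N(g)$ concentrates when $g$ is standard Gaussian.

Since the $\sigma_j$ have total mass zero,
$$\iint f_jf_k\,\mathrm dt\,\mathrm d\theta=-\frac{m_{1,d}}2\iint|x-y|\,\mathrm d\sigma_j(x)\,\mathrm d\sigma_k(y).$$
For $j=k$ this is at most $Ch$. For $j\ne k$, the last integral is, up to sign, a finite difference of order $2r$ of the Euclidean norm. It is taken along a segment at distance at least $|x_j-x_k|/2$ from the origin, so its absolute value is at most $Ch^{2r}|x_j-x_k|^{1-2r}$.

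As $2r-1>d$, the absolute row sums of the Gram matrix of the $f_j$ are at most $Ch$. The $f_j$ vanish for $|t|>1$, so Cauchy–Schwarz shows that $\mathsf N$ is $C\sqrt h$-Lipschitz. The Gaussian Poincaré inequality gives $\operatorname{Var}\mathsf N(g)\le Ch$.

If $H(\theta,t)$ contains exactly one of the two endpoints of the support of $\sigma_j$, then $|f_j(\theta,t)|=\binom{r-1}i\ge1$ for some $0\le i\le r-1$. Let $n(\theta,t)$ count these indices $j$. Then $\iint n\ge cmh$. Also $n\le Cmh$, because the corresponding $x_j$ lie within distance $h/2$ of a hyperplane. Therefore
$$\bar{\mathsf N}:=\mathbb E\,\mathsf N(g)\ge c\iint\sqrt n\ge c\sqrt{mh},\qquad\operatorname{Var}\mathsf N(g)\le C\bar{\mathsf N}^2/m.\tag{10}$$

Let $\Lambda=C_2\sqrt{\log m}$ and $\varepsilon=(2^rm\Lambda)^{-1}$, and set
$$\nu=\frac1{2^rm}\sum_j|\sigma_j|,\qquad\mu_g=\nu+\varepsilon\sum_jg_j\sigma_j .$$
If $\|g\|_\infty\le\Lambda$, then $\mu_g\in\mathcal P(B)$ and $\mathrm{SW}_1(\mu_g,\nu)=\varepsilon\mathsf N(g)$. Any query, including the integral of an arbitrary function, reveals one linear form of $g$.

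Let $\tau=(32L)^{-1/2}$ and draw $g\sim\mathcal N(0,v^2I_m)$, where $v\in\{1,1+\tau\}$. The Kullback–Leibler divergence of $\mathcal N(0,(1+\tau)^2)$ from $\mathcal N(0,1)$ is at most $\tau^2$. By Lemma B.1 and Pinsker's inequality, the two laws of the estimator's output are at total variation distance at most $\sqrt{L\tau^2}<1/4$.

Choose $C_2$ large, and choose $h$ so that $m\asymp L$ with $m/L$ large enough. By (10), Chebyshev's inequality and a Gaussian union bound, for either value of $v$ we have
$$\|g\|_\infty\le\Lambda\qquad\text{and}\qquad|\mathsf N(g)-v\bar{\mathsf N}|\le\tau\bar{\mathsf N}/4$$
with probability at least $7/8$.

Suppose that the estimator has root mean squared error at most $\varepsilon\tau\bar{\mathsf N}/16$ on all pairs of probability measures. Comparing its output with $\varepsilon(1+\tau/2)\bar{\mathsf N}$ then identifies $v$ with error probability at most $1/8+1/16$ under each hypothesis. This contradicts the total variation bound. The error is therefore at least
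$$\frac{\varepsilon\tau\bar{\mathsf N}}{16}\ge c\sqrt{\frac h{Lm\log m}}\ge\frac{c\,L^{-1-1/(2d)}}{\sqrt{\log L}}.\qquad\square$$

### B.3 The lower bound for every order

Let $d\ge2$. Let $\mu_0$ be the uniform probability on $B$, and let $\omega(t)\propto(1-t^2)^{(d-1)/2}$ be the density of its projections. Let $P_n$ be the Gegenbauer polynomial $C_n^{d/2}$, normalized in $L^2(\omega)$. Let $\mathcal V_n\subset L^2(\mu_0)$ be the space of polynomials of degree at most $n$ that are orthogonal to all polynomials of degree less than $n$. Its dimension is $m=\binom{n+d-1}n$. We use three classical facts.

**(a)** (Petrushev, 1998.) For $f\in\mathcal V_n$, put $\hat f(\theta)=\int f(x)P_n(x_\theta)\,\mathrm d\mu_0(x)$. The projection of $f\mu_0$ on $\theta$ has density $\hat f(\theta)P_n\omega$. The map $f\mapsto\hat f$ is a bijection onto the homogeneous polynomials of degree $n$ restricted to the sphere, and $\|f\|_{L^2(\mu_0)}^2=m\int\hat f^2\mathrm d\theta$.

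**(b)** (Nikol'skii and Markov inequalities; for the former, see Ditzian and Prymak, 2016.) On $B$, polynomials of degree at most $n$ satisfy $\|f\|_\infty\le Cn^{(d+1)/2}\|f\|_{L^2(\mu_0)}$ and $\|\nabla f\|_\infty\le Cn^2\|f\|_\infty$.

**(c)** Let $J_n(\alpha)=\int|t|^\alpha P_n\,\omega\,\mathrm dt$. If $\alpha>0$ is not an even integer, then $|J_n(\alpha)|\asymp n^{-\alpha-1}$ as $n\to\infty$ through even values. Indeed, by DLMF §18.17,
$$\int_0^1t^\alpha C_n^{d/2}\,\omega\,\mathrm dt=\frac{c_{\alpha,d}\,\Gamma(n+d)}{n!\,\Gamma\big(1+\frac{\alpha-n}2\big)\,\Gamma\big(1+\frac{d+\alpha+n}2\big)}.$$
The claim follows from the reflection formula, Stirling's formula and $\|C_n^{d/2}\|_{L^2(\omega)}\asymp n^{d/2-1}$.

*Proof of Theorem 4.1(3).* Since $e_\infty(L,2)$ is nonincreasing in $L$, we may assume that $L$ is large. Let $q$ be the least integer such that $D_q:=\binom{q+d-1}q\ge4L$, and let $n=2q\asymp L^{1/(d-1)}$. Take $\nu=\frac12(\delta_v+\delta_{-v})$, with $v=e_1$ if $p$ is an even integer and $v=0$ otherwise.

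If $f\in\mathcal V_n$ and $\|f\|_\infty\le1$, then $(1+f)\mu_0$ is a probability measure with symmetric projections. The monotone coupling sends $t$ to $\operatorname{sign}(t)|v_\theta|$. By (a),
$$\mathrm{SW}_p^p\big((1+f)\mu_0,\nu\big)=\mathrm{SW}_p^p(\mu_0,\nu)+\int\gamma\hat f\,\mathrm d\theta,\qquad\gamma(\theta)=\int\big||t|-|v_\theta|\big|^pP_n\,\omega\,\mathrm dt.\tag{11}$$
If $v=0$, then $\gamma$ is the constant $J_n(p)$. If $p$ is even and $n>p$, the binomial expansion and (c) give
$$\gamma(\theta)=-p|\theta_1|^{p-1}J_n(1)+O(n^{-4}).$$
In both cases, for $n$ large,
$$\Big|\int\gamma\Phi\,\mathrm d\theta\Big|\ge c\,n^{-p-1}\qquad\text{whenever }0\le\Phi\le1\text{ and }\int\Phi\,\mathrm d\theta\ge\tfrac12 .\tag{12}$$

Let $g$ be a standard Gaussian element of $\mathcal V_n$, and take $f=\varepsilon g$ with $\varepsilon=n^{-(d+2)/2}$. By (b), each $g(x)$ has variance at most $Cn^{d+1}$, and $\|g\|_\infty$ is at most twice the maximum of $|g|$ on a $cn^{-2}$-net of $B$. A union bound gives $\mathbb P(\|f\|_\infty\le1)\ge0.9$ for $n$ large.

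Fix the estimator's randomness. By (a), a query in direction $\theta$ reveals at most $\hat g(\theta)$, and we give this value to the estimator. At the end, consider the homogeneous polynomials of degree $q$ that vanish at all queried directions. They form a space of dimension at least $D_q-2L\ge D_q/2$. Let $(Q_i)$ be a basis of this space that is orthonormal in $L^2(\mathrm d\theta)$, and set
$$\Phi=\frac1{D_q}\sum_iQ_i^2 .$$
By rotation invariance, the squares of an orthonormal basis of all homogeneous polynomials of degree $q$ sum to $D_q$ on the sphere. Hence $0\le\Phi\le1$ and $\int\Phi\,\mathrm d\theta\ge1/2$.

By (a), $\Phi=\hat f_0$ for some $f_0\in\mathcal V_n$ of norm at most $\sqrt m$, and every observed form vanishes on $f_0$. Lemma B.1 and (12) show that, given the observations, $\int\gamma\hat f\,\mathrm d\theta$ is Gaussian with standard deviation at least
$$\frac{c\,\varepsilon\,n^{-p-1}}{\sqrt m}\ge c\,n^{-(d-1)-p-5/2}\ge c\,L^{-1-(p+3)/(d-1)}=:s_0 .$$
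Any estimate of a Gaussian variable misses it by at least half a standard deviation with probability at least $1/2$. By (11), with probability at least $0.4$ the input is a pair of probability measures and the error is at least $s_0/2$. This proves the bound. $\square$
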